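# THE PRICE OF LINEAR UNBIASEDNESS FOR CONDITIONAL MOMENT AND CORRELATION FUNCTIONS UNDER HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

Linear unbiasedness is usually obtained at no cost in accuracy. We ask whether this is always so. The target is the value at a point of a smooth, nondegenerate function of conditional moments of maximal order $D$. The predictor is univariate, and the joint density and its derivatives in the predictor have a power-law envelope with tail index $\nu>D$. Risk is measured in $L^q$, $1<q<\min(2,\nu/D)$. We show that a rate-optimal estimator with uniformly negligible bias at linear targets exists if and only if $\nu>2D$. For $\nu<2D$ we determine, up to constants, the minimax risk under a bound on this bias. For a single moment function the bound may be arbitrarily small, or zero. For functionals such as correlation and skewness it may lie a small power of $n$ below the minimax rate. For example, for a moment function with two derivatives and $5D/3<\nu<2D$, the bias bound $n^{-2/5}e^{-\lambda}$, $\lambda\ge1$, leads to the rate $(\lambda/n)^{2/5}$, until the polynomially slower rate of local linear fitting is reached. The lower bounds apply to all estimators and rest on analytic continuation of the bias.

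Key words: Analytic continuation; Bias constraint; Identity reproducing estimation; Infinite variance; Local polynomial fitting; Minimax rate; Moment functional.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair with predictor $X\in[0,1]$ and response $Y\in\Re^p$. Given distinct nonzero multi-indices $\alpha_1,\dots,\alpha_k$ and a smooth map $G$, put

$$z(y)=(y^{\alpha_1},\dots,y^{\alpha_k})^T,\qquad \mu(u)=E\{z(Y)\mid X=u\},\qquad g(u)=G\{\mu(u)\}. \tag{1}$$

We wish to estimate $g$ at a fixed point $x$. The highest order involved is $D=\max_l|\alpha_l|$.

**Example 1:** *Moment functions.* If $k=1$ and $G$ is the identity, $g$ is a conditional moment. The regression function has $D=1$.

**Example 2:** *Variance and covariance functions.* Here $D=2$ and $G$ is a polynomial.

**Example 3:** *Correlation and skewness functions.* Here $D=2$ and $D=3$, respectively, and $G$ is not a polynomial.

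Building on the identity reproducing smoothers of Müller and Song (1993), Müller (2007) calls an estimator of $g$ *linearly unbiased* if its leading bias is a multiple of $g^{(2)}(x)$ alone. The leading bias then vanishes for linear $g$, whatever the design and the other features of the conditional distribution. He shows that plug-in estimators generally lack this property, and that it can be restored without changing the asymptotic variance. Together with the minimax properties of local linear fitting [Fan (1993)], this suggests that linear unbiasedness is free.

That asymptotic variance, however, involves moments of order $2D$: four for a correlation and six for a skewness. The target itself needs only $D$. We therefore ask how much accuracy must be given up, relative to the best of all estimators, to keep the bias below a prescribed level whenever $g$ is linear.

We answer this for joint densities that are smooth in the predictor and have tails of index $\nu$, with risk in $L^q$, $1<q<\min(2,\nu/D)$. For $D<\nu<2D$, every reduction of the order of the bias at linear targets increases the order of the risk, until the rate of ordinary local polynomial fitting is reached. For moment functions we find the whole trade-off curve. For general $G$ we find it down to biases a small power of $n$ below the minimax rate. The case $\nu>2D$ turns out to be the only one in which uniform linear unbiasedness and rate optimality are compatible.

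Trade-offs between bias and stochastic error were established by Low (1995) and Derumigny and Schmidt-Hieber (2023a,b). Their bounds for pointwise estimation concern the largest bias over the whole smoothness class. Our constraint is much weaker, and our lower bound uses it only at distributions that all have the same target value. The factor $\lambda^{2/5}$ that we obtain resembles the cost of adaptation [Lepski (1990), Brown and Low (1996)]. That cost comes from requiring small *risk* on a submodel and is present for Gaussian errors, for which zero *bias* at linear regression functions does not affect the rate. In linear models, exact unbiasedness under all error distributions forces an estimator to be linear [Portnoy (2022), Lei and Wooldridge (2022)]. The zero-bias end of our curve is a relative of this fact, but those results do not address approximate unbiasedness.

Under infinite variance, local linear estimators have non-normal limits [Hall, Peng and Yao (2002)], and Peng and Yao (2017) recover normality by fitting the tails parametrically. Our estimator lets the bandwidth depend on the size of the response, an idea used by Cheng and Hall (2002) to reduce variance constants. We know of no earlier result that quantifies the cost of linear unbiasedness among all estimators.

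Section 2 sets up the constrained problem, Section 3 states the results and describes the estimator, and Section 4 returns to the examples. Conditions on $G$ and all proofs are collected in Section 5.

## 2. Preliminaries on risk under a bias constraint

Fix an integer $s\ge2$, constants $\nu>D$ and $L\ge1$, and a compact convex set $\mathcal M\subset\Re^k$. Let $\mathcal F$ be the class of joint densities $f$ on $[0,1]\times\Re^p$ that are $s$ times continuously differentiable in the first argument and satisfy, for all $u$ and $y$,

$$|\partial_u^jf(u,y)|\le L(1+|y|)^{-\nu-p}\quad(0\le j\le s),\qquad f_X(u)\ge1/L,\qquad \mu(u)\in\mathcal M. \tag{2}$$

For $s=2$ this is a quantitative form of the smoothness conditions in Müller (2007). For suitable $L$ and $\mathcal M$ it covers multivariate $t_\nu$ responses with smooth location and scatter functions. It also lets the shape of the conditional distribution vary.

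Fix a degree $d\ge1$; linear unbiasedness corresponds to $d=1$. We use three subclasses of $\mathcal F$:

- $\mathcal T_g$, on which $g$ is a polynomial of degree at most $d$;
- $\mathcal T_\mu$, on which every component of $\mu$ is such a polynomial;
- $\mathcal T_0$, on which $\mu$ is constant.

Thus $\mathcal T_0\subset\mathcal T_g\cap\mathcal T_\mu$, and $\mathcal T_g=\mathcal T_\mu$ in Example 1. For $q>1$ and $\delta\ge0$ define

$$R_n(\mathcal T,\delta)=\inf\Big\{\sup_{f\in\mathcal F}\big(E_f|T-g(x)|^q\big)^{1/q}:\ \sup_{f\in\mathcal T}|E_fT-g(x)|\le\delta\Big\}, \tag{3}$$

where the infimum is over all estimators $T$. Let $R_n$ be the same infimum without the constraint.

Definition (3) differs from that of Müller (2007) in being uniform in $f$ and in using expectations in place of a limit distribution. Once bias is an expectation, accuracy must also be measured by a moment. Indeed, let $S$ be exactly unbiased on $\mathcal T$ and let $\xi$ be an independent Bernoulli variable with mean $1/n$. For any integrable $T$, the estimator $T+n\xi(S-T)$ is exactly unbiased on $\mathcal T$ and has the same limit distribution as $T$. We mostly take $q<\nu/D$, the range in which sample moments have finite risk.

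For $D<\nu<2D$ and $1\le\lambda\le\infty$, set

$$a=\frac{s}{2s+1},\qquad \gamma=1-\frac D\nu,\qquad \lambda_n=n^{s(1-2\gamma)/(s+\gamma)},\qquad \Lambda=\min(\lambda,\lambda_n),$$

so that $0<\gamma<1/2$. Put $\ell=1+\log(\lambda_n/\Lambda)$ if $\gamma=a$, and $\ell=1$ otherwise. Define

$$\tau_n(\lambda)=\begin{cases}(\Lambda/n)^a,&\gamma>a,\\ (\Lambda/n)^a\,\ell^{1-a},&\gamma=a,\\ n^{-\gamma}\Lambda^{\gamma^2/\{s(1-2\gamma)\}},&\gamma<a,\end{cases}\qquad\qquad r_n=\tau_n(1). \tag{4}$$

The rate $r_n$ will be the unconstrained benchmark. Apart from a logarithm at $\gamma=a$, it is the slower of the usual smoothing rate $n^{-a}$ [Stone (1980)] and the rate $n^{-\gamma}$ for a heavy-tailed mean [compare Devroye et al. (2016)]. At the other end, all three cases give

$$\tau_n(\infty)=n^{-s\gamma/(s+\gamma)},$$

which exceeds $r_n$ by at least a power of $n$.

## 3. Main results on the price of linear unbiasedness

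Conditions (C1)–(C3) are given in Section 5.1. In brief, (C1) says that $G$ is smooth. Condition (C2) says that $G$ depends to first order on a moment of order $D$, at some interior distribution with tail index exactly $\nu$. Condition (C3) says that the level surface of $G$ is curved there. Constants $c,C>0$, and the meaning of "large $n$", never depend on $\lambda$.

**Theorem 1:** *Let $D<\nu<2D$ and $q>1$, and assume (C1) and (C2). For large $n$ we have $R_n\ge c\,r_n$ and*

$$R_n(\mathcal T_0,\,r_ne^{-\lambda})\ge c\,\tau_n(\lambda),\qquad 1\le\lambda\le\infty.$$

The same bound follows for $\mathcal T_g$ and $\mathcal T_\mu$. It is attained as follows.

**Theorem 2:** *Let $D<\nu<2D$ and $1<q<\nu/D$, and assume (C1). For large $n$:*

*(a) If $G$ is a polynomial, then $R_n(\mathcal T_\mu,\,r_ne^{-\lambda})\le C\tau_n(\lambda)$ for $1\le\lambda\le\infty$.*

*(b) For any $G$ there is $c_0>0$ such that $R_n(\mathcal T_g,\,r_ne^{-\lambda})\le C\tau_n(\lambda)$ for $1\le\lambda\le c_0\log n$. If $\gamma>a$, this also holds for $q=2$.*

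Under the conditions of both theorems, therefore, $R_n\asymp r_n$.

The mechanism behind Theorem 1 is the following. A local bump in $g$, produced by responses of moderate size, can be cancelled by changing the probability of very large responses. The change is too small to be detected. The resulting density has constant moments, but it violates (2), so the bias constraint does not apply to it directly. We join it to $\mathcal T_0$ by a polynomial curve that passes the cancellation outward through successive shells of the response space. The bias is analytic along this curve, and its smallness on $\mathcal T_0$ carries over to the endpoint.

To describe the estimator, consider Example 1 and write $\Psi_i=Y_i^{\alpha_1}$. Define shells $A_0=\{|y|<2\}$ and $A_j=\{2^j\le|y|<2^{j+1}\}$, $j\ge1$, and put

$$\pi_j=2^{-j\nu},\qquad t=\frac\Lambda\ell,\qquad b_j=\Big(\frac{t}{n\pi_j}\Big)^{1/(2s+1)},\qquad b=\max(1,t)^{-\gamma/\{s(1-2\gamma)\}}. \tag{5}$$

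For $0<h\le1$, choose an interval $I_h\subset[0,1]$ of length $h$ containing $x$. Let $W_i(h)$ be the weights that give the value at $x$ of the least squares polynomial of degree $\max(d,s-1)$ fitted on $I_h$. Set

$$S(h)=\sum_iW_i(h)\Psi_i,\qquad S_j(h)=\sum_iW_i(h)\Psi_i1\{Y_i\in A_j\},\qquad U=\sum_{j:\,b_j\le b}\{S_j(b_j)-S_j(b)\}.$$

With a large constant $C_0$, and a safeguard against sparse designs given in Section 5.3, the estimator is

$$T=S(b)+\operatorname{sign}(U)\,\{|U|-C_0\tau_n(\lambda)\}_+. \tag{6}$$

The ordinary fit $S(b)$ reproduces polynomials but oversmooths. The term $U$ corrects this, shell by shell, at the expense of polynomial reproduction. The threshold switches the correction off, except with probability exponentially small in $\lambda$, when it is not needed. For $\lambda\ge\lambda_n$ we have $U=0$. The tuning constants depend on the class $\mathcal F$.

The next result identifies when there is no price.

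**Theorem 3:** *Let $\nu>D$ and $1<q<\min(2,\nu/D)$, and assume (C1) and (C2). There are estimators with maximal risk $O(R_n)$ on $\mathcal F$ and maximal absolute bias $o(R_n)$ on $\mathcal T_g$ if and only if $\nu>2D$.*

Finally, a restriction to $\lambda=O(\log n)$ in Theorem 2(b) cannot be avoided.

**Theorem 4:** *Let $\nu>D$ and $q>1$, and assume (C1)–(C3). Then $R_n(\mathcal T_g,0)=\infty$, and $R_n(\mathcal T_g,n^{-C})\to\infty$ for some $C$.*

Under (C3), we do not determine the order of the risk for bias levels between those of Theorems 2(b) and 4. For $\nu=2D$ we prove only the qualitative statement of Theorem 3.

## 4. Regression, variance, skewness and correlation functions

Let $s=2$. Conditions (C1) and (C2) hold in all three examples if we take for $p_0$ the standard $t_\nu$ density, for $\mathcal M$ a small ball around its moment vector, and $L$ large.

In Example 1, Theorems 1 and 2(a) give the complete trade-off for $D<\nu<2D$. In particular, safeguarded local linear fitting is rate optimal among all exactly linearly unbiased estimators, linear or not. Every such estimator misses the minimax rate by a power of $n$.

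In Example 2, suppose that we require exact unbiasedness for the variance function whenever both the mean and the variance are linear. This class lies between $\mathcal T_0$ and $\mathcal T_\mu$ with $d=2$. For $\nu=3$ the requirement therefore slows the optimal rate from $n^{-1/3}$ to $n^{-2/7}$.

If only $g$ is required to be linear, then Theorems 2(b) and 4 apply to Examples 2 and 3. To check (C3), write the level surfaces through the moments of $p_0$ as graphs. They are $\mu_2=\mu_1^2+\text{const}$ for the variance, $\mu_{11}=\mu_{10}\mu_{01}$ for the covariance and correlation, and $\mu_3=3\mu_1\mu_2-2\mu_1^3$ for the skewness. Each has a nonzero Hessian.

The table lists some of the resulting orders of the minimax risk for $1<q<\nu/D$. The bias is constrained whenever $g$ is linear, and $c>0$ is sufficiently small.

| Target | $\nu$ | No constraint | Bias $\le r_nn^{-c}$ | Zero bias |
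|---|---|---|---|---|
| Regression | $7/4$ | $n^{-2/5}$ | $(\log n/n)^{2/5}$ | $n^{-6/17}$ |
| Regression | $3/2$ | $n^{-1/3}$ | $n^{-1/3}(\log n)^{1/6}$ | $n^{-2/7}$ |
| Variance, correlation | $7/2$ | $n^{-2/5}$ | $(\log n/n)^{2/5}$ | $\infty$ |
| Variance, correlation | $3$ | $n^{-1/3}$ | $n^{-1/3}(\log n)^{1/6}$ | $\infty$ |
| Skewness | $5$ | $n^{-2/5}(\log n)^{3/5}$ | $n^{-2/5}\log n$ | $\infty$ |

## 5. Technical details and proofs

### 5.1. *Assumptions and auxiliary results*

(C1) $G$ is $s+1$ times continuously differentiable on a neighborhood of $\mathcal M$.

(C2) There is a density $p_0$ on $\Re^p$ with $c\le p_0(y)(1+|y|)^{\nu+p}\le L/2$ whose moment vector $\mu^0=\int zp_0$ is interior to $\mathcal M$. Moreover, $\partial_lG(\mu^0)\ne0$ for some $l$ with $|\alpha_l|=D$.

(C3) There is $v\in\Re^k$ with $\nabla G(\mu^0)^Tv=0$ and $v^T\nabla^2G(\mu^0)v\ne0$.

We first record the properties of (5). Write $\tau=\tau_n(\lambda)$, let $M$ be the largest $j$ with $b_j\le b$, and put

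$$\Delta_j=\pi_j^\gamma b_j^s=(t/n)^a\pi_j^{\gamma-a},\qquad \Delta=\max_{j\le M}\Delta_j,\qquad \mathcal I=\{j\le M:\Delta_j=\Delta\}.$$

**Lemma 1:** *Let $D<\nu<2D$. For large $n$, uniformly in $\lambda$:*

*(i) $n^{-1/2}\le b_0\le b$ and $M\le C\log n$. If $\lambda\ge\lambda_n$, then $b_0=b$.*

*(ii) $|\mathcal I|\asymp\ell$ and $\sum_{j\le M}\Delta_j\asymp\ell\Delta\asymp\tau$.*

*(iii) $\sum_{j>M}\pi_j^\gamma b^s+(nb)^{-\gamma}\le C\tau$.*

*(iv) $c\,r_n\le\tau\le\lambda^ar_n$ and $\tau\le C\tau_n(\infty)$.*

*Proof.* We have $(1+\log n)^{-1}\le t\le\lambda_n$. As functions of $t$, $b_0$ increases and $b$ does not, and both equal $n^{-\gamma/(s+\gamma)}$ at $t=\lambda_n$. Also $b_M\asymp b$, so $\pi_M\asymp t/(nb^{2s+1})$. This gives (i).

If $t\ge1$, then $(nb\pi_M)^\gamma b^s\asymp t^\gamma b^{s(1-2\gamma)}=1$. Hence

$$\Delta_M\asymp(nb)^{-\gamma}\qquad(t\ge1). \tag{7}$$

For $\gamma>a$ the $\Delta_j$ decrease geometrically from $\Delta_0=\tau$. For $\gamma<a$ they increase geometrically to $\Delta_M\asymp(nb)^{-\gamma}=\tau$. For $\gamma=a$ they all equal $\tau/\ell$, and we must show that $M+1\asymp\ell$. If $t\ge1$, then $b=1/t$ and $\pi_M\asymp(t/\lambda_n)^{2s+2}$, while $\log(\lambda_n/t)=\ell-1+\log\ell$. If $t<1$, then $\Lambda\le1+\log n$ and $\pi_M\asymp t/n$, so both $\ell$ and $M$ are of order $\log n$. This proves (ii).

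The sum in (iii) is at most $C\Delta_M$. The other term is covered by (7), unless $t<1$, in which case it equals $n^{-a}\le\tau$. Part (iv) follows from (4). For $\gamma<a$, note that the exponent of $\Lambda$ is less than $a$. For $\gamma=a$, use $1+\log\lambda_n\le\ell(1+\log\Lambda)$ and $\Lambda=\lambda_ne^{1-\ell}$. ∎

Risk increases with $q$, so in all lower bounds we may assume $q\le2$. Let $q'=q/(q-1)$. Write $E_0$ for expectation under $f(u,y)=p_0(y)$, and $g_0=G(\mu^0)$. For a bounded complex function $h$ with $E_0h(X,Y)=0$, put

$$H(h)=nE_0(|h|^2+|h|^{q'}),\qquad \mathcal L(h)=\prod_{i=1}^n\{1+h(X_i,Y_i)\}.$$

Since $|1+\zeta|^{q'}\le1+q'\operatorname{Re}\zeta+C(|\zeta|^2+|\zeta|^{q'})$ for all complex $\zeta$,

$$\|\mathcal L(h)\|_{q'}\le e^{CH(h)}. \tag{8}$$

We use the two-constants theorem [Ransford (1995), Section 4.3] in the following form. For $0<w_0<1<w_1$ there is $\omega\in(0,1)$, depending only on $w_0$ and $w_1$, such that every polynomial $B$ satisfies

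$$|B(1)|\le\Big(\max_{[-w_0,w_0]}|B|\Big)^{\omega}\Big(\max_{|w|=w_1}|B|\Big)^{1-\omega}. \tag{9}$$

For an earlier use of such inequalities in minimax theory, see Polyanskiy, Suresh and Wu (2017).

**Lemma 2:** *Let $f^*=p_0(1+h^*)\in\mathcal F$ have target function $g^*$, with $|h^*|\le1/2$. Let $T$ have maximal risk $R<\infty$ on $\mathcal F$. Then*

$$|g^*(x)-g_0|\le R\{1+e^{CH(h^*)}\}. \tag{10}$$

*Further, let $h_w$ be a polynomial in $w$ whose coefficients are bounded real functions with $E_0$-mean zero. Suppose that, for $w\in[-w_0,w_0]$, the function $p_0(1+h_w)$ belongs to $\mathcal F$ and has $\mu\equiv\mu^0$. If $T$ has absolute bias at most $\delta$ on $\mathcal T_0$, then, with $N=\max_{|w|=w_1}H(h_w)$,*

$$|g^*(x)-g_0|\le R\{1+e^{CH(h_1-h^*)}\}+\delta e^{CN/\omega}. \tag{11}$$

*Here $C$ depends only on $q$.*

*Proof.* Let $E_*$ denote expectation under $f^*$. We have

$$g^*(x)-g_0=E_0\{(T-g_0)\mathcal L(h^*)\}-E_*\{T-g^*(x)\},$$

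so (10) follows from Hölder's inequality and (8).

The polynomial $B(w)=E_0\{(T-g_0)\mathcal L(h_w)\}$ is bounded by $\delta$ on $[-w_0,w_0]$ and by $Re^{CN}$ on $|w|=w_1$. By (9),

$$|B(1)|\le(\delta e^{CN/\omega})^\omega R^{1-\omega}\le\delta e^{CN/\omega}+R.$$

Put $\tilde h=(h_1-h^*)/(1+h^*)$. Then $E_*\tilde h=0$ and $\mathcal L(h_1)=\mathcal L(h^*)\mathcal L(\tilde h)$. Therefore

$$B(1)=g^*(x)-g_0+E_*[\{T-g^*(x)\}\mathcal L(\tilde h)].$$

By (8) under $f^*$ and $|h^*|\le1/2$, the last term is at most $Re^{CH(h_1-h^*)}$ in absolute value. ∎

The perturbations are built from the following functions. Monomials are linearly independent on $\{1\le|y|<2\}$. Hence there is a bounded $\phi$ vanishing outside this set with $\int\phi=0$ and $\int z\phi=e_l$, the unit vector for the index $l$ in (C2). Put

$$\chi_j(y)=2^{-j(p+D)}\phi(2^{-j}y)/p_0(y),\qquad j\ge0.$$

Because $|\alpha_l|=D$ and $\nu\gamma=\nu-D$,

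$$E_0\chi_j=0,\qquad E_0(z\chi_j)=e_l,\qquad |\chi_j|\le C\pi_j^{-\gamma}1_{A_j},\qquad P_0(Y\in A_j)\le C\pi_j. \tag{12}$$

Thus all $\chi_j$ have the same effect on the moments. We also fix an infinitely differentiable $K$ with support in $[-1,1]$ and $0\le K\le K(0)=1$.

### 5.2. *Proof of Theorem 1*

Let $\kappa=\pi_1^{1-2\gamma}=2^{\nu-2D}$, which is less than one. Let $J'$ be the smallest positive integer with $t\kappa^{J'}\le1$. Put $i^*=\max\mathcal I$ and $J=i^*+J'$. By the minimality of $J'$ and the definition of $b$,

$$\Delta\pi_J^{-\gamma}=b_{i^*}^s\pi_{J'}^{-\gamma}\le Cb^s\max(1,t)^{\gamma/(1-2\gamma)}=C. \tag{13}$$

Write $K_i(u)=K\{(u-x)/b_i\}$. For a small $\epsilon\in(0,1)$, define

$$h^*=\epsilon\Delta\sum_{i\in\mathcal I}K_i\chi_i,\qquad h_w=\epsilon\Delta\sum_{i\in\mathcal I}K_i\sum_{j=i}^{J-1}w^{j-i}(\chi_j-\chi_{j+1}).$$

At $w=1$ the inner sum telescopes, so

$$h_1-h^*=-\epsilon\Delta\sum_{i\in\mathcal I}K_i\chi_J. \tag{14}$$

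Take $w_0=\pi_1^\gamma/2$, and choose $w_1>1$ with $\vartheta=w_1\kappa^{1/q'}<1$. Neither depends on $n$ or $\lambda$, and hence neither does $\omega$. The constants below do not depend on $\epsilon$.

*Membership in $\mathcal F$.* Let $w\in[-w_0,w_0]$ and $y\in A_j$. Since $\Delta b_i^{-s}=\pi_i^\gamma$ for $i\in\mathcal I$, we have, for $0\le m\le s$,

$$|\partial_u^mh_w(u,y)|\le C\epsilon\sum_{i\in\mathcal I,\,i\le j}w_0^{j-i}(\pi_i/\pi_j)^\gamma\le C\epsilon\sum_{i\le j}2^{-(j-i)}\le C\epsilon .$$

The same bound holds for $h^*$. By (12), $p_0(1+h_w)$ has a uniform design and $\mu\equiv\mu^0$. The function $p_0(1+h^*)$ has a uniform design and $\mu=\mu^0+\epsilon\Delta\sum_{i\in\mathcal I}K_i\,e_l$. By Lemma 1, $|\mathcal I|\Delta\asymp\tau\to0$ uniformly in $\lambda$. So both functions belong to $\mathcal F$ for small $\epsilon$ and large $n$, and (C2) gives

$$|g^*(x)-g_0|\ge c\epsilon\tau.$$

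*Size of the perturbations.* Let $m\in\{2,q'\}$, $i\in\mathcal I$ and $i\le j\le J$. By (12), (13) and the identity $n\pi_ib_i^{2s+1}=t$,

$$nE_0|\Delta K_i\chi_j|^m\le Cnb_i\pi_j(\Delta\pi_j^{-\gamma})^2=Ct\kappa^{j-i}. \tag{15}$$

The shells are disjoint. Applying Minkowski's inequality within each shell, we obtain for $|w|=w_1$

$$nE_0|h_w|^m\le C\epsilon^2t\sum_j\Big(\sum_{i\in\mathcal I,\,i\le j}\vartheta^{j-i}\Big)^m\le C\epsilon^2t|\mathcal I|\le C\epsilon^2\Lambda.$$

The middle step holds because the inner sums are at most $(1-\vartheta)^{-1}$ and add up to at most $|\mathcal I|/(1-\vartheta)$. Thus $N\le C\epsilon^2\Lambda$. In the same way, (14) and (15) give

$$H(h^*)\le C\Lambda,\qquad H(h_1-h^*)\le Ct\kappa^{J'}\le C.$$

*Conclusion.* For $\lambda=1$, inequality (10) gives $R_n\ge c\epsilon r_n$. If the bias on $\mathcal T_0$ is at most $r_ne^{-\lambda}$, then (11) gives

$$c\epsilon\tau\le CR+r_n\exp(-\lambda+C\epsilon^2\Lambda).$$

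Fix $\epsilon$ so small that the exponent is at most $-\lambda/2$. Since $\tau\ge cr_n$, the last term is at most half the left side once $\lambda$ exceeds a constant. This proves the claim for such $\lambda$, including $\lambda=\infty$. For smaller $\lambda$ we have $\tau\le Cr_n$, and the bound on $R_n$ suffices. ∎

### 5.3. *Proof of Theorem 2*

Increasing $d$ only strengthens the constraint, so assume $d\ge s-1$. We analyze (6) for responses $\Psi_i=\Psi(X_i,Y_i)$, where $\Psi$ is a nonrandom function with continuous derivatives in $u$ satisfying

$$|\partial_u^j\Psi(u,y)|\le C(1+|y|)^D,\qquad 0\le j\le s. \tag{16}$$

Let $m(u)=E(\Psi_i\mid X_i=u)$. Let $\varepsilon(m)$ be the distance in supremum norm from $m$ to the polynomials of degree at most $d$.

*The safeguard.* For each $h\in\{b_0,\dots,b_M,b\}$, divide $I_h$ into $2d+1$ equal parts. Let $\Omega$ be the event that every part contains between $cnh$ and $Cnh$ design points. For suitable constants, Lemma 1(i) and binomial tail bounds give $P(\Omega^c)\le Ce^{-c\sqrt n}$.

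On $\Omega$, interpolation through points in alternate parts shows that $\sum_{X_i\in I_h}Q(X_i)^2\ge cnh\sup_{I_h}Q^2$ for every polynomial $Q$ of degree at most $d$. For $X_i\in I_h$, the weights are the values $Q(X_i)$ of such a polynomial, which satisfies $\sum_{X_i\in I_h}Q(X_i)^2=Q(x)$. Hence

$$|W_i(h)|\le C/(nh),\quad\text{and at most } Cnh \text{ weights are nonzero.} \tag{17}$$

Off $\Omega$, choose among the first $5d+1$ design points the $d+1$ whose smallest gap $\sigma$ is largest. Let $T$ be the value at $x$ of the polynomial interpolating their responses. The absolute weights have sum $V\le C\sigma^{-d}$. If $\sigma<u$, all $5d+1$ points lie within $u$ of a set of $d$ of them. Thus $P(\sigma<u)\le Cu^{4d+1}$ and $EV^4\le C$.

**Lemma 3:** *Let $D<\nu<2D$, $1<q<\nu/D$ and $\eta>0$. If $C_0$ is large enough, then for large $n$, uniformly in $f\in\mathcal F$, $x\in[0,1]$, $\lambda\in[1,\infty]$ and $\Psi$ satisfying (16),*

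$$\|T-m(x)\|_q\le C\tau,\qquad |ET-m(x)|\le C\varepsilon(m)+\eta\,r_ne^{-\lambda}.$$

*Proof.* Off $\Omega$, the bias given the design is at most $(1+V)\varepsilon(m)$. The conditional $q$-th moments of the $\Psi_i$ are bounded, so $\Omega^c$ contributes at most $CP(\Omega^c)^{1/4}$ to the risk. From now on we condition on a design in $\Omega$.

Put $m_j(u)=E(\Psi_i1\{Y_i\in A_j\}\mid X_i=u)$. By (2) and (16),

$$|m_j^{(s)}|\le C\pi_j^\gamma,\qquad |\Psi_i|1\{Y_i\in A_j\}\le C\pi_j^{\gamma-1},\qquad P(Y_i\in A_j\mid X_i)\le C\pi_j. \tag{18}$$

Polynomial reproduction and (17) give $|ES_j(h)-m_j(x)|\le C\pi_j^\gamma h^s$. Since $S(b)+U=\sum_jS_j\{\min(b_j,b)\}$, Lemma 1 yields

$$|ES(b)+EU-m(x)|\le C\tau. \tag{19}$$

The statistic $U$ is a sum of independent terms, one for each observation. We use (17), (18) and $n\pi_jb_j=tb_j^{-2s}$. Each term is bounded by

$$C\max_{j\le M}\frac{\pi_j^{\gamma-1}}{nb_j}\le\frac{C\Delta}{t}\le\frac{C\tau}{\Lambda}.$$

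Since the shells are disjoint, the variances add up to at most

$$C\sum_{j\le M}\frac{\pi_j^{2\gamma-1}}{nb_j}=\frac Ct\sum_{j\le M}\Delta_j^2\le\frac{C\tau^2}{\Lambda}.$$

Bernstein's inequality gives

$$P(|U-EU|>u\tau)\le2e^{-c\Lambda u},\qquad u\ge1. \tag{20}$$

For independent centered variables and $1\le r\le2$, one has $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ [von Bahr and Esseen (1965)]. Therefore

$$\|S_j(b)-ES_j(b)\|_r\le C\pi_j^\gamma(nb\pi_j)^{1/r-1}. \tag{21}$$

Use $r=2$ when $nb\pi_j\ge1$ and $r=q$ otherwise. Since $1-1/q<\gamma<1/2$, both resulting sums are geometric, and

$$\|S(b)-ES(b)\|_q\le C(nb)^{-\gamma}\le C\tau.$$

Together with (19), (20) and $|T-S(b)-U|\le C_0\tau$, this proves the risk bound.

Polynomial reproduction also gives $|ES(b)-m(x)|\le C\varepsilon(m)$. If $\lambda\ge\lambda_n$, then $U=0$ and the bias bound follows. Otherwise $\Lambda=\lambda$, and (19) gives $|EU|\le C\varepsilon(m)+C_1\tau$, with $C_1$ independent of $C_0$. Integrating (20), for $C_0\ge C_1+1$,

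$$E(|U|-C_0\tau)_+\le C\varepsilon(m)+C\tau e^{-c(C_0-C_1)\lambda}.$$

Because $\tau\le\lambda^ar_n$, the last term is at most $\eta r_ne^{-\lambda}$ for all $\lambda\ge1$ when $C_0$ is large. ∎

*Proof of (a).* Split the sample into $\max(1,\deg G)$ parts of equal size, discarding any remainder. This changes $r_n$ and $\tau$ by bounded factors only. On each part, estimate every component of $\mu(x)$ by Lemma 3. Substitute these estimates into $G$, using different parts for the different factors of each monomial. By independence and a telescoping expansion of each product, the risk is at most $C\tau$. On $\mathcal T_\mu$ we have $\varepsilon(m)=0$ for every component, so the bias is at most $C\eta r_ne^{-\lambda}$, with $C$ independent of $\eta\le1$. Take $\eta$ small.

*Proof of (b).* We construct a pilot estimate from the first half of the sample. Divide it into $\lceil C\log n\rceil$ blocks. On each block, apply Lemma 3 with $\lambda=1$ to each component of $\mu(i/n)$, $0\le i\le n$, and take medians over the blocks. By the inequalities of Markov and Hoeffding, all medians are within $Cr_n\log n$ of their targets with probability at least $1-n^{-2}$.

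The functions $\mu$ arising in $\mathcal F$ have uniformly bounded derivatives up to order $s$. From a countable subset of them that is dense in supremum norm, choose $\tilde\mu$ to minimize the largest distance to the medians, up to $1/n$. Then

$$\big(E\|\tilde\mu-\mu\|_\infty^4\big)^{1/2}\le C(r_n\log n)^2. \tag{22}$$

Given $\tilde\mu$, apply Lemma 3 to the second half of the sample with the usual linearized responses

$$\Psi(u,y)=G\{\tilde\mu(u)\}+\nabla G\{\tilde\mu(u)\}^T\{z(y)-\tilde\mu(u)\}. \tag{23}$$

For the variance function these are squared residuals, as in Fan and Yao (1998). By (C1), condition (16) holds and $\|m-g\|_\infty\le C\|\tilde\mu-\mu\|_\infty^2$. The risk is therefore at most $C\tau+C(r_n\log n)^2\le C\tau$. For small $\eta$, the bias on $\mathcal T_g$ is at most

$$C(r_n\log n)^2+r_ne^{-\lambda}/2.$$

This meets the constraint for $\lambda\le c_0\log n$ and large $n$, provided $c_0<\min(a,\gamma)$.

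Now let $\gamma>a$ and $q=2$. Multiply (23) by $1\{|y|<2^J\}$, where $J$ is the smallest integer with $\pi_J^\gamma\le n^{-a-2c_0}$. This changes $m$ by $O(n^{-a-2c_0})=o(r_ne^{-\lambda})$. The restriction on $q$ in Lemma 3 was used only on $\Omega^c$ and for $S(b)$. The contribution of $\Omega^c$ remains negligible, since $\Psi$ is now bounded by a power of $n$. By (21) with $r=2$, the conditional variance of $S(b)$ is at most

$$Cb^{-1}n^{(a+2c_0)(1/\gamma-2)-1}.$$

Since $b^{-1}\le(\log n)^C$ and $a<\gamma$, this is $o(n^{-2a})$ for small $c_0$. ∎

### 5.4. *Proof of Theorem 3*

Let $\nu<2D$, so that $R_n\asymp r_n$. A bias of order $o(r_n)$ is at most $r_ne^{-\lambda}$ for some sequence $\lambda\to\infty$ with $\lambda\le\log n$. Then $\tau_n(\lambda)/r_n\to\infty$, and Theorem 1 rules out rate optimality.

For $\nu\ge2D$ we first show that $R_n\asymp n^{-a}$. The class $\mathcal F$ is contained in the class with any smaller tail index. Theorem 2(b), with an index slightly below $2D$, gives the upper bound and a pilot satisfying (22) with $r_n=n^{-a}$. For the lower bound, fix an integer $J\ge1$ and put

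$$b=(J/n)^{1/(2s+1)},\qquad K_b(u)=K\{(u-x)/b\},\qquad h^*=\epsilon b^sK_b\chi_0,$$

with $\epsilon$ small and independent of $J$. For $J=1$, inequality (10) gives $R_n\ge cn^{-a}$.

If $\nu>2D$, the responses (23) have bounded conditional variances. The fit $S(n^{-1/(2s+1)})$, safeguarded as in Section 5.3, then has risk $O(n^{-a})$. Its bias on $\mathcal T_g$ is $O(n^{-2a}\log^2n)$ by (22).

If $\nu=2D$, then (12) holds with $\gamma=1/2$, so $E_0\chi_j^2\le C$ for all $j$. Apply Lemma 2 with

$$h_w=w\,\epsilon b^sK_b\Big(\chi_0-\frac1J\sum_{j=1}^J\chi_j\Big),\qquad w_0=\pi_J^{1/2},\qquad w_1=2.$$

Membership in $\mathcal F$ and $\mu\equiv\mu^0$ follow from (12). For fixed $J$ these functions tend uniformly to zero on $|w|\le2$. For large $n$ we thus have $N\le CJ$ and $H(h_1-h^*)\le Cnb^{2s+1}/J=C$. Inequality (11) becomes

$$c(J/n)^a\le CR+C_J\delta,$$

where only $C_J$ depends on $J$. If $\delta=o(n^{-a})$, then $\liminf n^aR\ge cJ^a$ for every $J$. Hence $R/R_n\to\infty$. ∎

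### 5.5. *Proof of Theorem 4*

We use a mixture of oscillating alternatives, a device familiar from the estimation of integral functionals [Birgé and Massart (1995)]. By (C1)–(C3) and the implicit function theorem, the level surface $\{G=g_0\}$ contains a curve $\theta\mapsto\mu^0+\theta v+\beta(\theta)e_l$. Here $\beta$ is $s+1$ times continuously differentiable and $\beta(\theta)=\beta_2\theta^2+O(|\theta|^3)$, with $\beta_2\ne0$. As in the construction of $\chi_0$, choose a bounded $\chi$ with $E_0\chi=0$ and $E_0(z\chi)=v$.

For an integer $Q\ge n$ and small $\epsilon$, put $\zeta=\epsilon Q^{-s}$. Let $\xi(u)=\sqrt2\,\zeta\cos\{2\pi(Ju+\Theta)\}$, where $J$ and $\Theta$ are independent and uniform on $\{1,\dots,Q\}$ and $[0,1]$. Set

$$h_\xi=\xi\chi+\beta(\xi)\chi_0,\qquad \bar h=E_\xi h_\xi=\bar\beta\chi_0.$$

The number $\bar\beta=\beta_2\zeta^2+O(\zeta^3)$ does not depend on $u$. Every density $p_0(1+h_\xi)$ lies in $\mathcal F$ and has $g\equiv g_0$. The density $p_0(1+\bar h)$ lies in $\mathcal T_0$, and its target differs from $g_0$ by at least $c\zeta^2$.

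Expand $\mathcal L(h_\xi)$ in powers of $h_\xi-\bar h$, which is $O(\zeta)$. The linear terms average to zero. Since $n\zeta\le1$,

$$|E_\xi\mathcal L(h_\xi)-\mathcal L(\bar h)|\le C\zeta^2\sum_{i<j}|F_Q(X_i-X_j)|+C(n\zeta)^3,$$

where $F_Q(u)=Q^{-1}\sum_{j=1}^Q\cos(2\pi ju)$. We have $|F_Q|\le1$ and $E_0F_Q(X_1-X_2)^2=1/(2Q)$. The right side therefore has $L^{q'}$ norm at most $Cn^3\zeta^2Q^{-1/q'}$.

Let $T$ have maximal risk $R$ and absolute bias at most $\delta$ on $\mathcal T_g$. Multiplying the difference of likelihood ratios by $T-g_0$ and applying Hölder's inequality gives

$$c\zeta^2\le2\delta+CRn^3\zeta^2Q^{-1/q'}.$$

If $\delta=0$, letting $Q\to\infty$ shows that $R=\infty$. With $Q=\lceil n^{4q'}\rceil$, we obtain $R\ge cn$ for large $n$ whenever $\delta\le n^{-C}$ and $C$ is large enough. ∎
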